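# Opposite-Phase Alternation Gives a Square-Root Speed-Up for Nash Equilibrium Seeking in Strongly Monotone Games over Regular Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** In alternating inertial and overrelaxed algorithms for distributed generalized Nash equilibrium (GNE) seeking, all players extrapolate at the same iterations. This paper asks what happens if neighbors extrapolate at opposite iterations. Consider a strongly monotone, Lipschitz game with condition number $\kappa$ and $N$ players, fix any overrelaxation parameter $\eta>1$, and let $H$ be the largest commute time of the communication graph. When the players alternate in phase, their estimates have worst-case time constant $\Omega(H)$, whatever the step-sizes. For bipartite graphs we give an opposite-phase algorithm that uses the same messages and no momentum variable. It converges to the variational GNE. Without shared constraints it converges geometrically, and on regular bipartite graphs its time constant is $O(\kappa^2\sqrt H)$. The order $\sqrt H$ is sharp for this algorithm. On any connected graph, running it on a weighted spanning tree gives time constant $O(\kappa^2N)$ for such games.

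**Keywords:** generalized Nash equilibrium; partial decision; alternating overrelaxation; bipartite graph; commute time

## 1. Introduction

In a networked game with partial-decision information, a player sees only what its neighbors send. It therefore maintains estimates of all actions and corrects them by averaging. Pavel [1] showed that this can be combined with a primal-dual iteration to compute a variational GNE (v-GNE) with fixed step-sizes.

Averaging is slow, and the known rates reflect this. For games without shared constraints, the step-size condition of [2] gives a time constant of order $\kappa^2N/g$ when the spectral gap $g$ of the mixing matrix is small. The operator extrapolation method of [3,4] needs weaker hypotheses and is reported in [4] to have the best known rate in its setting. It is also quadratic in the condition number, and its step-size bound in [3] is proportional to $g/N$. The quantity $N/g$ has order $N^3$ on a cycle and $N$ on an expander.

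An inexpensive remedy is to extrapolate at every other iteration [5–7]. Feng, Xu and Cao [8] applied this to the method of [1], proposed an alternating inertial and an alternating overrelaxed algorithm, and observed faster convergence numerically. In these schemes, all players follow the parity of one common counter. In a network, however, each player could have its own parity. Is the common one a good choice?

We show that it is not. Fix $\eta>1$, which may lie in the range $\eta<3/2$ of [8].

- With a common parity, the worst-case time constant of the estimates is $\Omega(H)$ on every connected graph, for all step-sizes and gains (Theorem 2).
- With opposite parities on a bipartite graph, a variant of the algorithm converges to the v-GNE, with an explicit bound on the sum of squared errors. Without shared constraints, its time constant is $O(\kappa^2\max\{\sqrt H,d^*R\})$, where $d^*$ is the largest degree and $R$ the largest effective resistance (Theorem 1).
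- On regular bipartite graphs the latter bound is $O(\kappa^2\sqrt H)$, and the order in $H$ is sharp for the algorithm. It is $O(\kappa^2N)$ on even cycles and $O(\kappa^2\sqrt N)$ on hypercubes and regular bipartite expanders.

We know of no earlier guarantee sublinear in $N$ for an averaging-based method in this class of games. No optimality among all protocols is claimed: players who relay every action across the whole graph before each step can simulate a centralized method.

The closest earlier idea is red-black successive overrelaxation for linear systems [9]; see also [10]. There, one color class rests while the other moves, which formally corresponds to $\eta=\infty$ below. Square-root acceleration of averaging by an extra memory variable is also well known [11,12]. Here all players move at every iteration, any $\eta>1$ suffices, and the averaging is coupled to a nonlinear, nonsymmetric, constrained game.

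Section 2 collects background material and Section 3 states the game. Section 4 contains the algorithm, its analysis and the lower bounds. Section 5 gives examples, and Section 6 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the all-ones vector, and $\mathbf 1_{\{j\}}$ is the $j$-th unit vector. The symbols col, diag and $\otimes$ denote stacking, block-diagonal matrices and the Kronecker product. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $\eta$.

## 2. Preliminary

### 2.1. Operator Theory

For a nonempty closed convex set $C$, let $P_C$ be the projection and $N_C$ the normal cone. The operator $N_C$ is monotone, and $y=P_C(x)$ if and only if $x-y\in N_C(y)$.

### 2.2. Graph Theory

Consider a connected undirected graph on $N\ge2$ nodes, without loops, with weights $w_{il}$, degrees $d_i=\sum_lw_{il}$ and Laplacian $L$. Put $D=\operatorname{diag}(d_i)$, $\|u\|_D^2=u^\top Du$, $d^*=\max_id_i$ and $V=\sum_id_i$. The largest effective resistance $R$ is the least constant such that

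$$(u_i-u_l)^2\le R\,u^\top Lu\qquad\text{for all }u,i,l. \tag{1}$$

The number $H=VR$ is the largest commute time of the random walk [13]. It does not change when all weights are scaled.

Suppose that the graph is bipartite, with signs $s_i=\pm1$ that differ across each edge. Then $\sum_id_is_if_i=\sum_{\{i,l\}}w_{il}s_i(f_i-f_l)$ for every $f$. If $v$ vanishes at some node and $E=v^\top Lv$, then (1) and the Cauchy–Schwarz inequality give

$$\|v\|_D^2\le VRE,\qquad \Big|\sum_id_is_iv_i\Big|\le\sqrt{VE/2},\qquad \Big|\sum_id_is_iv_i^2\Big|\le\sqrt{2VR}\,E. \tag{2}$$

Since $s_iw_{il}$ is antisymmetric in $(i,l)$, we also have

$$\sum_is_iv_i(Lv)_i=\sum_id_is_iv_i^2. \tag{3}$$

## 3. Game Formulation

Player $i$ chooses $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$ to minimize $J_i(x_i,x_{-i})$, subject to the shared constraints $Ax\le b$. Here $A=[A_1,\dots,A_N]\in\mathbb R^{m\times n}$ and $b=\sum_ib_i$. Let $\Omega=\prod_i\Omega_i$, $F_i=\nabla_{x_i}J_i$ and $F=\operatorname{col}(F_i)$.

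**Assumption 1.** *Each $\Omega_i$ is closed and convex, and each $J_i$ is convex and continuously differentiable in $x_i$. Some point in the relative interior of $\Omega$ satisfies $Ax\le b$.*

**Assumption 2.** *$F$ is $\mu$-strongly monotone and $\theta$-Lipschitz on $\mathbb R^n$. We write $\kappa=\theta/\mu$.*

There is then a unique v-GNE $x^*$, and a multiplier $\lambda^*$ such that [14]

$$f^*:=F(x^*)+A^\top\lambda^*\in-N_\Omega(x^*),\qquad Ax^*-b\in N_{\mathbb R^m_+}(\lambda^*). \tag{4}$$

Let $\mathbf A=\operatorname{diag}(A_i)$, $\mathbf b=\operatorname{col}(b_i)$, $\mathbf L=L\otimes I_m$ and $\boldsymbol\lambda^*=\mathbf 1\otimes\lambda^*$. The blocks of $\mathbf Ax^*-\mathbf b-\mathbf 1\otimes(Ax^*-b)/N$ sum to zero, so this vector equals $\mathbf L\mathbf z^*$ for some $\mathbf z^*$. Thus

$$\mathbf Ax^*-\mathbf b-\mathbf L\mathbf z^*\in N_{\mathbb R_+^{Nm}}(\boldsymbol\lambda^*). \tag{5}$$

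## 4. Alternating Distributed v-GNE Algorithms

As in [1,8], player $i$ stores $\mathbf x_i=\operatorname{col}(\mathbf x_i^j)_j$, where $\mathbf x_i^j$ estimates $x_j$ and $\mathbf x_i^i=x_i$. It also stores $z_i,\lambda_i\in\mathbb R^m$. The vector of its estimates of the others is $\mathbf x_i^{-i}$. We measure the error at iteration $k$ by

$$\operatorname{err}_k=\max_i\|\mathbf x_{i,k}-x^*\|^2 .$$

For a game without shared constraints, an algorithm has *time constant at most $t$* if there is a constant $C$ such that $\operatorname{err}_k\le C\sqrt{\operatorname{err}_0}\,e^{-k/t}$ for all $k$ whenever $\operatorname{err}_0\le1$.

### 4.1. Opposite-Phase Distributed v-GNE Seeking Algorithm

**Assumption 3.** *The graph is connected and bipartite, and its weights satisfy $d^*\le1$, $V\le T$ and $R\le T$ for a number $T\ge1$.*

Any connected bipartite graph can be scaled to meet this assumption. Dividing its weights by $\max\{d^*,\sqrt{V/R}\}$ gives, in terms of the original weights,

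$$T=\max\{\sqrt H,\ d^*R\}. \tag{6}$$

Fix $\eta>1$ and set

$$\begin{gathered}\varepsilon=\frac1{2T},\qquad p=\frac{2(1-\varepsilon)}{1+\eta},\qquad \Lambda=\max\Big\{2(\eta+1),\,32\Big(\frac{\eta+1}{\eta-1}\Big)^3\Big\},\qquad K=\Lambda^2T,\\ c=\frac{100\Lambda T\theta^2}{\mu},\qquad 0<\nu,\sigma\le\frac18,\qquad \sigma\|\mathbf A\|^2\le\frac\mu{100}.\end{gathered} \tag{7}$$

---

**Algorithm 1** Distributed opposite-phase v-GNE seeking.

**Initialization:** $x_{i,0}\in\Omega_i$, $\mathbf x^{-i}_{i,0}\in\mathbb R^{n-n_i}$, $z_{i,0}\in\mathbb R^m$, $\lambda_{i,0}\in\mathbb R^m_+$.

**Phase:** Put $s_{i,k}=(-1)^ks_i$. Set $\eta_{i,k}=\eta$ if $s_{i,k}=1$, and $\eta_{i,k}=1$ otherwise.

**Update:**

$$\begin{aligned}
x_{i,k+1}&=P_{\Omega_i}\Big(x_{i,k}-\tfrac1{c\Lambda}\Big[F_i(\mathbf x_{i,k})+A_i^\top\lambda_{i,k}+c\sum_lw_{il}(x_{i,k}-\mathbf x^i_{l,k})\Big]\Big),\\
\mathbf x^{-i}_{i,k+1}&=\mathbf x^{-i}_{i,k}-\eta_{i,k}\frac p{d_i}\sum_lw_{il}(\mathbf x^{-i}_{i,k}-\mathbf x^{-i}_{l,k}),\\
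z_{i,k+1}&=z_{i,k}+\nu(\mathbf L\boldsymbol\lambda_k)_i,\\
\lambda_{i,k+1}&=P_{\mathbb R^m_+}\Big(\lambda_{i,k}+\sigma\Big[A_i\big(x_{i,k+1}+K(x_{i,k+1}-x_{i,k})\big)-b_i-\big(\mathbf L(2\mathbf z_{k+1}-\mathbf z_k+\boldsymbol\lambda_k)\big)_i\Big]\Big).
\end{aligned}$$

---

**Remark 1.** Apart from the parameter values, Algorithm 1 differs from [8, Alg. 2] in three ways.

1. The phase is local.
2. Only the estimates are overrelaxed. The action has its own step-size and stays in $\Omega_i$.
3. The dual update looks ahead by $K$ increments instead of one.

Theorem 2 shows that the first change is essential for the speed-up. A plain step followed by inertia $\rho$ is an overrelaxed step with $\eta=1+\rho$ [5], so the update of the estimates can also be read as alternating inertia.

Write the relaxed step as $h_{i,k}:=\eta_{i,k}p=\alpha+\beta s_{i,k}$, where $\alpha=1-\varepsilon$ and $\beta=\alpha\frac{\eta-1}{\eta+1}$. Put $q=\eta p$ and $\chi=\varepsilon\alpha+\beta^2=\alpha-pq$. From (7),

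$$\frac2\Lambda\le p<q<2,\qquad \beta^3\ge\frac4\Lambda,\qquad \frac1\beta,\ \frac1\chi\le\frac\Lambda4,\qquad \beta^2\le\chi<1. \tag{8}$$

Fix a player $j$ and one scalar coordinate of $x_j$. Let $u_k\in\mathbb R^N$ list this coordinate of $\mathbf x^j_{i,k}-x_j^*$ for $i=1,\dots,N$. Then

$$M_k(u_{k+1}-u_k)=-Lu_k-g_k\mathbf 1_{\{j\}}, \tag{9}$$

where $M_k$ is diagonal, with entry $\Lambda$ at $j$ and $d_i/h_{i,k}$ at $i\ne j$. The scalar $g_k$ collects the gradient, multiplier and projection terms. Quantities of period two are extended to all integers $k$.

We first construct weights whose pairing with $u_k$ is conserved when $g_k=0$. They are a periodic counterpart of the left-eigenvector weights used on digraphs [15].

**Lemma 1.** *Under Assumption 3 and (7), there is $\phi\in\mathbb R^N$ with $0\le\phi_j\le\chi/4$ such that $\psi_k=(1+s_{i,k}\phi_i)_i$ and $\ell_{k+1}=M_k\psi_k$ satisfy*

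$$\ell_{k+1}-\ell_k=L\psi_k. \tag{10}$$

*The sum $\bar M=\mathbf 1^\top\ell_k$ is independent of $k$ and lies in $[\Lambda,5\Lambda/4]$. If $v_j=0$, then $|\ell_k^\top v|\le\frac\Lambda2\sqrt{T\,v^\top Lv}$.*

**Proof.** We have $(L\psi_k)_i=s_{i,k}\big(2d_i\phi_i-(L\phi)_i\big)$. For $i\neq j$ we have $(\ell_{k+1}-\ell_k)_i=2s_{i,k}d_i(\alpha\phi_i-\beta)/(pq)$, while the entry at $j$ is $2s_{j,k}\Lambda\phi_j$. Hence (10) is equivalent to

$$\frac{2\chi d_i}{pq}\Big(\phi_i-\frac\beta\chi\Big)+(L\phi)_i=0\quad(i\ne j),\qquad 2(\Lambda-d_j)\phi_j+(L\phi)_j=0. \tag{11}$$

The matrix of this system is $L$ plus a positive diagonal matrix, so a solution exists. Evaluating (11) at a maximum and at a minimum of $\phi$ gives $0\le\phi_i\le\beta/\chi\le1/\beta$ for all $i$. The last equation gives $(2\Lambda-d_j)\phi_j=\sum_lw_{jl}\phi_l\le1/\beta$. Therefore $\phi_j\le1/(\Lambda\beta)\le\chi/4$.

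Let $\bar\ell=(\ell_0+\ell_1)/2$, so that $\bar\ell_j=\Lambda$. For $i\ne j$, the identity $\alpha\chi-\beta^2=\varepsilon pq$ and (11) give

$$\bar\ell_i=\frac{d_i(\alpha-\beta\phi_i)}{pq}=\frac{\varepsilon d_i}\chi+\frac\beta{2\chi}(L\phi)_i\ge0 .$$

Since $\sum_{i\ne j}(L\phi)_i=-(L\phi)_j\le1/\beta$ and $\varepsilon V\le1/2$, we get $\sum_{i\ne j}\bar\ell_i\le1/\chi\le\Lambda/4$. By (10), $\ell_k=\bar\ell-\frac12L\psi_k$, which proves the claim on $\bar M$.

Finally, let $v_j=0$ and $E=v^\top Lv$. By (1), $|\bar\ell^\top v|\le\frac\Lambda4\sqrt{TE}$. Moreover, $\psi_k^\top L\psi_k\le2V/\beta^2$, so $\frac12|\psi_k^\top Lv|\le\frac\Lambda4\sqrt{TE}$. □

The next lemma is the main step. Its proof adds small cross terms to an energy, in the manner of hypocoercivity arguments [16].

**Lemma 2.** *Under Assumption 3 and (7), let $(u_k,g_k)$ satisfy (9). Put $e_k=u_{j,k}$, $\delta_k=e_{k+1}-e_k$, $E_k=u_k^\top Lu_k$, $\varphi_k=s_{j,k}\phi_j$ and $K_k=K-\varphi_k/2$. There are numbers $U_k$ such that*

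$$\tfrac12(\Lambda e_k^2+KE_k)\le U_k\le2(\Lambda e_k^2+KE_k), \tag{12}$$

$$U_{k+1}-U_k\le-\frac{K\Lambda}2\delta_k^2-\frac3\Lambda E_k-2g_k\big[(1+\varphi_k)e_{k+1}+K_k\delta_k\big]. \tag{13}$$

**Proof.** Write $\Delta=u_{k+1}-u_k$ and $v_k=u_k-e_k\mathbf 1$.

(i) *Energy.* By (9), $E_{k+1}-E_k=-\Delta^\top(2M_k-L)\Delta-2g_k\delta_k$. On each edge, $h_{i,k}+h_{l,k}=2\alpha$, so

$$(\Delta_i-\Delta_l)^2\le2\alpha\big(\Delta_i^2/h_{i,k}+\Delta_l^2/h_{l,k}\big).$$

Summing over edges and using (8),

$$\Delta^\top(2M_k-L)\Delta\ge2\varepsilon\sum_i\frac{d_i\Delta_i^2}{h_{i,k}}+2\Big(\Lambda-\frac{d_j}{h_{j,k}}\Big)\delta_k^2\ge\varepsilon\|\Delta\|_D^2+\Lambda\delta_k^2 .$$

Hence

$$E_{k+1}-E_k\le-\varepsilon\|\Delta\|_D^2-\Lambda\delta_k^2-2g_k\delta_k. \tag{14}$$

(ii) *Cross term.* Let $Q_k=\sum_id_i(\varepsilon-\beta s_{i,k})v_{i,k}^2$. By (2), $|Q_k|\le2TE_k$. Put $\gamma_i=\varepsilon+\beta s_{i,k}$, so that $|\gamma_i|\le1$ and $\gamma_ih_{i,k}=\chi+\beta s_{i,k}$. With $v=v_k$, we have $Q_{k+1}=\sum_id_i\gamma_i(v_i+\Delta_i-\delta_k)^2$. Since $v_j=0$, (9) and (3) give

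$$\sum_id_i\gamma_iv_i\Delta_i=-\sum_i(\chi+\beta s_{i,k})v_i(Lv)_i=-\chi E_k-\beta\sum_id_is_{i,k}v_i^2 .$$

The sign-indefinite sums $\sum_i d_is_{i,k}v_i^2$ therefore cancel in $Q_{k+1}-Q_k$, leaving

$$Q_{k+1}-Q_k=-2\chi E_k-2\delta_k\sum_id_i\gamma_iv_i+\sum_id_i\gamma_i(\Delta_i-\delta_k)^2 .$$

By (1) and (2), $|\sum_id_i\gamma_iv_i|\le\frac32\sqrt{TE_k}$. Thus

$$Q_{k+1}-Q_k\le-2\chi E_k+3|\delta_k|\sqrt{TE_k}+2\|\Delta\|_D^2+2T\delta_k^2. \tag{15}$$

(iii) *Distance.* Let $\pi_k=\ell_k^\top v_k$, so that $\ell_k^\top u_k=\bar Me_k+\pi_k$. Multiplying (9) by $\psi_k^\top$ and using (10) gives

$$\bar M\delta_k+\pi_{k+1}-\pi_k=-(1+\varphi_k)g_k .$$

Put $X_k=\bar Me_k^2+2e_k\pi_k$. Multiplying the last identity by $2e_{k+1}$ and applying Lemma 1,

$$\begin{aligned}X_{k+1}-X_k&=-2(1+\varphi_k)g_ke_{k+1}-\bar M\delta_k^2+2\delta_k\pi_k\\&\le-2(1+\varphi_k)g_ke_{k+1}+\Lambda|\delta_k|\sqrt{TE_k}.\end{aligned} \tag{16}$$

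(iv) *Combination.* Set $U_k=X_k+Q_k+K_{k-1}E_k$. The bounds (12) follow from Lemma 1, from $|Q_k|\le2TE_k$, and from $2|e_k\pi_k|\le\frac\Lambda2(e_k^2+TE_k)$, because $K=\Lambda^2T$ and $\Lambda\ge32$.

Now add (15), (16) and $K_k$ times (14). The terms in $\|\Delta\|_D^2$ can be dropped because $K_k\varepsilon\ge2$. The change of weight contributes $(K_k-K_{k-1})E_k\le\chi E_k/4$. By Young's inequality and (8),

$$(\Lambda+3)|\delta_k|\sqrt{TE_k}\le\chi E_k+\tfrac14K\Lambda\delta_k^2 .$$

The coefficient of $E_k$ is then at most $-3\chi/4\le-3/\Lambda$. That of $\delta_k^2$ is at most $-K_k\Lambda+K\Lambda/4+2T\le-K\Lambda/2$. □

From now on, $E_k=\mathbf x_k^\top(L\otimes I_n)\mathbf x_k$ is the total disagreement, and $\mathbf F(\mathbf x)=\operatorname{col}(F_i(\mathbf x_i))$.

**Lemma 3.** *Under Assumptions 2 and 3, $\|\mathbf x_{i,k}-x_k\|^2\le TE_k$ for all $i$, and $\|\mathbf F(\mathbf x_k)-F(x_k)\|\le2\theta\sqrt{TE_k}$.*

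**Proof.** Drop the index $k$. The first claim follows by applying (1) to each term of $\sum_j\|\mathbf x_i^j-\mathbf x_j^j\|^2$. Next, apply (1) to the functions $l\mapsto F_i(\mathbf x_l)$ and sum over $i$:

$$\sum_i\|F_i(\mathbf x_i)-F_i(\mathbf x_1)\|^2\le T\sum_{\{l,l'\}}w_{ll'}\|F(\mathbf x_l)-F(\mathbf x_{l'})\|^2\le\theta^2TE .$$

Also $\|F(\mathbf x_1)-F(x)\|\le\theta\sqrt{TE}$. The triangle inequality completes the proof. □

**Theorem 1.** *Suppose that Assumptions 1–3 hold, let $\eta>1$, and choose the parameters as in (7). Put*

$$\mathcal D_0=\|x_0-x^*\|^2+\Lambda TE_0+\langle f^*,x_0-x^*\rangle/\mu .$$

*(a) In Algorithm 1, every $\mathbf x_{i,k}$ converges to the v-GNE $x^*$, and*

$$\sum_{k\ge0}\operatorname{err}_k\le600\Lambda^2\kappa^2T\,\mathcal D_0+\frac5\mu\Big(\frac{\|\mathbf z_0-\mathbf z^*\|^2}\nu+\frac{\|\boldsymbol\lambda_0-\boldsymbol\lambda^*\|^2}\sigma\Big).$$

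*(b) If there are no shared constraints, then*

$$\operatorname{err}_k\le24\,\mathcal D_0\exp\Big(-\frac k{300\Lambda^3\kappa^2T}\Big).$$

**Proof.** Let $e_k=x_k-x^*$, $\delta_k=x_{k+1}-x_k$, $\tilde{\boldsymbol\lambda}_k=\boldsymbol\lambda_k-\boldsymbol\lambda^*$ and $\tilde{\mathbf z}_k=\mathbf z_k-\mathbf z^*$. Let $\Phi_k$ be block diagonal, with $j$-th block equal to $I_{n_j}$ times the number $\varphi_k$ of Lemma 2 for player $j$. Then $\Phi_{k+1}=-\Phi_k$ and $\|\Phi_k\|\le1/4$. Put $\mathbf K_k=KI-\Phi_k/2$ and

$$\begin{aligned}y_k&=(I+\Phi_k)e_{k+1}+\mathbf K_k\delta_k\\&=(I+\mathbf K_{k+1})e_{k+1}-\mathbf K_ke_k\\&=e_{k+1}+K\delta_k+\tfrac12\Phi_k(e_k+e_{k+1}).\end{aligned} \tag{17}$$

(i) *Primal variables.* By the projection property, (9) holds in every coordinate with

$$cg_k=G_k+\xi_k+f^*+\zeta_k,$$

where $G_k=F(x_k)-F(x^*)+\mathbf A^\top\tilde{\boldsymbol\lambda}_k$, $\xi_k=\mathbf F(\mathbf x_k)-F(x_k)$ and $\zeta_k\in N_\Omega(x_{k+1})$. Let $U_k$ now denote the sum over all coordinates of the quantities in Lemma 2. Then

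$$c(U_{k+1}-U_k)\le-\frac{cK\Lambda}2\|\delta_k\|^2-\frac{3c}\Lambda E_k-2\langle G_k+\xi_k+f^*+\zeta_k,y_k\rangle. \tag{18}$$

We use the three forms in (17) in turn. Since $x_k,x^*\in\Omega$ and the coefficients are positive scalars on each block, the first form gives $\langle\zeta_k,y_k\rangle\ge0$.

Put $B_k=\langle f^*,e_k\rangle$ and $\hat B_k=\langle f^*,(I+\mathbf K_k)e_k\rangle$. By (4), each block contributes nonnegatively to $B_k$, so $0\le\hat B_k\le2KB_k$. The second form gives

$$\langle f^*,y_k\rangle=\hat B_{k+1}-\hat B_k+B_k. \tag{19}$$

With $Z_k=\langle G_k,\Phi_ke_k\rangle$, the third form gives

$$2\langle G_k,y_k\rangle=2\langle G_k,e_{k+1}+K\delta_k\rangle+Z_k-Z_{k+1}+\langle G_{k+1}-G_k,\Phi_{k+1}e_{k+1}\rangle. \tag{20}$$

(ii) *Dual variables.* As in [1], we use the preconditioned norm

$$Y_k=\|(\tilde{\mathbf z}_k,\tilde{\boldsymbol\lambda}_k)\|_\Psi^2,\qquad\Psi=\begin{bmatrix}\nu^{-1}I&\mathbf L\\\mathbf L&\sigma^{-1}I\end{bmatrix}.$$

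Since $\|\mathbf L\|\le2$, the matrix $\Psi$ lies between $3/4$ and $5/4$ times its block diagonal. Let $\Delta\mathbf z$ and $\Delta\boldsymbol\lambda$ be the increments at iteration $k$. The $\lambda$-update, (5) and monotonicity of the normal cone give

$$\big\langle\sigma^{-1}\Delta\boldsymbol\lambda+\mathbf L\Delta\mathbf z,\tilde{\boldsymbol\lambda}_{k+1}\big\rangle\le\big\langle\mathbf A(e_{k+1}+K\delta_k)-\mathbf L\tilde{\mathbf z}_{k+1}-\mathbf L\tilde{\boldsymbol\lambda}_k,\tilde{\boldsymbol\lambda}_{k+1}\big\rangle .$$

The $z$-update gives $\langle\nu^{-1}\Delta\mathbf z+\mathbf L\Delta\boldsymbol\lambda,\tilde{\mathbf z}_{k+1}\rangle=\langle\mathbf L\tilde{\boldsymbol\lambda}_{k+1},\tilde{\mathbf z}_{k+1}\rangle$. The sum of the two left-hand sides equals $\frac12\big(Y_{k+1}-Y_k+\|(\Delta\mathbf z,\Delta\boldsymbol\lambda)\|_\Psi^2\big)$. Moreover, $-\langle\mathbf L\tilde{\boldsymbol\lambda}_k,\tilde{\boldsymbol\lambda}_{k+1}\rangle\le\frac14\langle\mathbf L\Delta\boldsymbol\lambda,\Delta\boldsymbol\lambda\rangle\le\frac12\|\Delta\boldsymbol\lambda\|^2$. Therefore

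$$Y_{k+1}-Y_k\le2\langle\mathbf A^\top\tilde{\boldsymbol\lambda}_{k+1},e_{k+1}+K\delta_k\rangle-\frac1{2\sigma}\|\Delta\boldsymbol\lambda\|^2. \tag{21}$$

(iii) *Decrease.* Define $\mathcal V_k=cU_k+2\hat B_k+Y_k-Z_k$. Combining (18)–(21),

$$\mathcal V_{k+1}-\mathcal V_k\le-\frac{cK\Lambda}2\|\delta_k\|^2-\frac{3c}\Lambda E_k-\frac1{2\sigma}\|\Delta\boldsymbol\lambda\|^2-2B_k+\mathcal R, \tag{22}$$

where

$$\begin{aligned}\mathcal R={}&-2\langle F(x_k)-F(x^*),e_k+(K+1)\delta_k\rangle+2\langle\mathbf A^\top\Delta\boldsymbol\lambda,e_{k+1}+K\delta_k\rangle\\&-2\langle\xi_k,y_k\rangle-\langle G_{k+1}-G_k,\Phi_{k+1}e_{k+1}\rangle .\end{aligned}$$

Put

$$a_0=\|e_k\|,\quad a_1=\kappa K\|\delta_k\|,\quad a_2=\kappa\sqrt{TE_k},\quad a_3=\|\mathbf A\|\|\Delta\boldsymbol\lambda\|/\mu,$$

and $\omega^2=a_1^2+a_2^2+a_3^2$. Then $\|y_k\|\le2(a_0+a_1)$ and $\|G_{k+1}-G_k\|\le\mu(a_1+a_3)$. Lemma 3 gives $\|\xi_k\|\le2\mu a_2$. By Assumption 2,

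$$\begin{aligned}\mathcal R/\mu&\le-2a_0^2+4a_0a_1+2a_3(a_0+2a_1)+8a_2(a_0+a_1)+\tfrac14(a_1+a_3)(a_0+a_1)\\&\le-2a_0^2+10a_0\omega+10\omega^2\le-a_0^2+35\omega^2 .\end{aligned}$$

By (7), $c\Lambda=100K\kappa^2\mu$, and

$$\frac{cK\Lambda}2\|\delta_k\|^2=50\mu a_1^2,\qquad\frac c\Lambda E_k=100\mu a_2^2,\qquad\frac1{2\sigma}\|\Delta\boldsymbol\lambda\|^2\ge50\mu a_3^2 .$$

These terms absorb $35\mu\omega^2$, and (22) becomes

$$\mathcal V_{k+1}-\mathcal V_k\le-\mu\|e_k\|^2-\frac{2c}\Lambda E_k-2B_k. \tag{23}$$

(iv) *Conclusion.* The condition on $\sigma$ gives

$$|Z_k|\le\frac\theta2\|e_k\|^2+\frac{\|\tilde{\boldsymbol\lambda}_k\|^2}{4\sigma}\le\frac\theta2\|e_k\|^2+\frac{Y_k}3 .$$

Together with (12), this yields

$$\frac{c\Lambda}4\big(\|e_k\|^2+\Lambda TE_k\big)\le\mathcal V_k\le3c\Lambda\big(\|e_k\|^2+\Lambda TE_k\big)+4KB_k+2Y_k. \tag{24}$$

In particular, $\mathcal V_k\ge0$ and $\mathcal V_0\le3c\Lambda\mathcal D_0+2Y_0$. By Lemma 3, $\operatorname{err}_k\le2(\|e_k\|^2+TE_k)$, so (23) gives $\mu\operatorname{err}_k\le2(\mathcal V_k-\mathcal V_{k+1})$. Summation proves (a).

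Without shared constraints there are no dual variables, and $Y_k=0$. Comparing (23) and (24) term by term gives $\mathcal V_{k+1}\le(1-1/t)\mathcal V_k$ with $t=300\Lambda^3\kappa^2T$. Since $\operatorname{err}_k\le8\mathcal V_k/(c\Lambda)$, part (b) follows. □

### 4.2. Lower Bounds for In-Phase and Opposite-Phase Alternation

Consider the game

$$\Omega_i=[0,1],\qquad J_i(x)=\tfrac12x_i^2+x_i,\qquad\text{no shared constraints}. \tag{25}$$

It has $\kappa=1$ and $x^*=0$. By an *in-phase algorithm* we mean any of the following, with arbitrary positive step-sizes and gain:

- the alternating inertial algorithm [8, Alg. 1], with $\eta=1+\rho$;
- the alternating overrelaxed algorithm [8, Alg. 2];
- Algorithm 1 with all $s_i$ equal, and with $p/d_i$ replaced by any numbers $c\tau_i>0$.

In all three, the plain update of player $i$'s estimates has step $c\tau_i$.

**Theorem 2.** *Let $\eta>1$, and let the graph be connected, with arbitrary weights.*

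*(a) Suppose $H\ge16\eta$. If an in-phase algorithm has time constant at most $t$ on (25), then $t\ge H/(16(1+\eta))$.*

*(b) Suppose that the graph is bipartite and $H\ge128$. If Algorithm 1, with any $p,c,\Lambda>0$, has time constant at most $t$ on (25), then $t\ge\sqrt H/23$.*

**Proof.** Start from $x_0=0$ and small estimates. By the assumed bound, the estimates remain uniformly small. Hence the argument of every projection $P_{\Omega_i}$ is negative, and by induction all actions stay at $0$. The estimates of $x_j$ then obey a linear recursion of period two, whose two-step matrix must have spectral radius at most $e^{-1/t}$.

Let $L_j$ and $D_j$ be $L$ and $D$ without row and column $j$. Choose two nodes at resistance $R$, and a potential $u$ with values $0$ and $1$ at these nodes and $u^\top Lu=1/R$. Since $u_i^2+(1-u_i)^2\ge1/2$, one of $u$ and $\mathbf 1-u$ has squared $D$-norm at least $V/4$. So, for one of the two nodes, call it $j$, the least eigenvalue $r$ of $D_j^{-1}L_j$ satisfies

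$$0<r\le4/H. \tag{26}$$

(a) Let $\mathsf C=\operatorname{diag}(c\tau_i)_{i\ne j}$. For each in-phase algorithm, the two-step matrix is $(I-\mathsf CL_j)(I-\eta\mathsf CL_j)$. Its eigenvalues are $(1-\omega)(1-\eta\omega)$, where $\omega$ runs over the eigenvalues of the positive definite matrix $\mathsf C^{1/2}L_j\mathsf C^{1/2}$.

Stability forces every $\omega$ to be less than $2$. The diagonal entries $c\tau_id_i$ of that matrix are then also less than $2$. Comparing Rayleigh quotients, the least $\omega$ is at most $2r\le8/H$. Therefore

$$e^{-1/t}\ge(1-8/H)(1-8\eta/H)\ge e^{-16(1+\eta)/H}.$$

(b) Write $\eta_{i,k}p=\alpha+\beta s_{i,k}$, where now $\alpha=(\eta+1)p/2$ and $\beta=(\eta-1)p/2$. Let $v$ be an eigenvector of $D_j^{-1}L_j$ for $r$, and let $S_k=\operatorname{diag}(s_{i,k})_{i\ne j}$. Because the graph is bipartite, $S_kv$ is an eigenvector for $2-r\ne r$. The plane spanned by $v$ and $S_kv$ is invariant. In the moving basis $(v,S_kv)$, each step acts by the constant matrix

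$$\mathsf B=\begin{bmatrix}1-\alpha r&-\beta(2-r)\\ \beta r&\alpha(2-r)-1\end{bmatrix}. \tag{27}$$

Its trace is $2\alpha(1-r)$, so stability forces $\alpha<2$. Consequently,

$$|\det(I-\mathsf B)|=r\,\big|2\alpha-(\alpha^2-\beta^2)(2-r)\big|\le8r\le32/H .$$

Some eigenvalue $\zeta$ of $\mathsf B$ thus satisfies $|1-\zeta|\le\sqrt{32/H}\le1/2$. Hence $e^{-1/t}\ge|\zeta|^2\ge e^{-4\sqrt{32/H}}$, and the claim follows. □

**Corollary 1.** *Fix $\eta>1$, and consider games without shared constraints that satisfy Assumptions 1 and 2.*

*(a) On a connected regular bipartite graph with equal weights, suitably scaled, Algorithm 1 has time constant $O(\kappa^2\sqrt H)$.*

*(b) Every connected graph has a weighted spanning tree on which Algorithm 1 has time constant $O(\kappa^2N)$.*

**Proof.** (a) With unit weights and degree $d$, the resistance $R$ is at most the diameter, which is at most $3N/d$. Thus $(dR)^2\le3NdR=3H$, and (6) gives $T\le\sqrt{3H}$.

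(b) Take any spanning tree, which is bipartite. Give its edges the weights $1/\max\{\deg i,\deg l\}$, with degrees counted in the tree. Then $d^*\le1$, $V\le N$ and $R\le2\sum_i\deg i\le4N$, so $T=4N$ is admissible.

In both cases, apply Theorem 1(b). □

## 5. Examples

The table combines Theorem 2 and Corollary 1 with standard estimates of commute times [13,17]. It lists worst-case time constants for fixed $\eta$ and $\kappa$, equal weights and no shared constraints.

| Graph | In phase | Opposite phases |
|---|---|---|
| Even cycle | $\Omega(N^2)$ | $\Theta(N)$ |
| Two-dimensional torus of even side | $\Omega(N\log N)$ | $\Theta(\sqrt{N\log N})$ |
| Hypercube, or regular bipartite expander | $\Omega(N)$ | $\Theta(\sqrt N)$ |

The matrix (27) explains the gain. With $\alpha=1-\varepsilon$, its eigenvalues are

$$\alpha(1-r)\pm\sqrt{\varepsilon^2-\beta^2r(2-r)} .$$

Opposite phases couple the slow mode $v$ to the checkerboard mode $S_kv$, which then acts as its velocity. The players obtain momentum without storing it.

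The constants in Theorem 1 are very large and have not been optimized, so the separation proved for general games is asymptotic. For (25) near its equilibrium, the gain can be computed exactly at moderate size. Take a path of 101 players with weights $1/2$, so that $T=200$ and $\varepsilon=1/400$, and let $\eta=1.4$. The slowest mode has $r=1-\cos(\pi/200)$. All modes have complex eigenvalues, and their modulus is largest for this $r$. The asymptotic contraction factor per iteration is about $1-2.6\times10^{-3}$. With the same $p$ and $\eta$ but a common phase, it is about $1-1.2\times10^{-4}$, which is about 21 times slower.

## 6. Conclusions

The phase in which players alternate determines the order of the convergence rate. For fixed $\eta$, a common phase leaves the worst-case time constant of the estimates at least proportional to the commute time. Opposite phases reduce it to the square root of the commute time on regular bipartite graphs, for strongly monotone Lipschitz games with local constraints. With shared constraints, we have proved convergence to the v-GNE and a bound on the summed error, but no geometric rate. It remains open whether the dual iteration can be accelerated in the same way, and whether the term $d^*R$ is needed on irregular graphs.
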